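# Saturated Nussbaum-Type Gains with Arbitrary Unknown Control Directions: Exact Amplitude Threshold and Doubly Exponential Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control of $N$ agents with unknown control directions often leads to one Lyapunov inequality containing $N$ terms $\int(\varrho_i\mathcal N_i(\chi_i)+\eta_i)\dot\chi_i\,dt$. This paper determines when bounded gains $\mathcal N_i$ can make the inequality imply boundedness, and how large the resulting bound must be. Each $\varrho_i$ has a fixed unknown sign, and each term has either constant coefficients, or bounded time-varying coefficients and a nondecreasing argument. First, if $|\varrho_i|\ge\underline\varrho_i$ and $|\eta_i|\le\bar\eta_i$, explicit analytic gains of amplitudes $a_i$ work whenever $a_i\underline\varrho_i>\bar\eta_i$ for all $i$. No gains can lower this threshold. Second, the smallest worst-case amplification that the inequality can certify with bounded gains is $\exp(\Theta(2^N\ln(1+R)))$, for an explicit condition number $R$. For constant coefficients it remains doubly exponential in $N$, but is bounded independently of the largest coefficient. Finally, first-order linearly parameterized agents on a connected undirected graph reach consensus with gains of any positive amplitude, provided the regressors are bounded or one agent is pinned.

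## 1 Introduction

The sign with which an input acts on a plant, called its control direction, is not always known. Nussbaum [1] showed that an adaptive gain of alternating sign can replace this knowledge. The usual stability proof rests on a lemma [2]: a nonnegative function dominated by $c+\int(\varrho\mathcal N(\chi)+1)\dot\chi\,dt$ is bounded, and so is $\chi$. In a multi-agent system, a common Lyapunov function collects one such integral from each agent, and the integrals may cancel.

W. Chen *et al.* [3] controlled the sum for identical directions, and C. Chen *et al.* [4] did so for partially known directions. Huang *et al.* [5] allowed arbitrary directions by using exponentially growing gains with different frequencies. Time-varying coefficients require care even for a single gain [6], and Liu *et al.* [7] treated several of them with unknown signs. For some plants the sum can be avoided through a decoupling transformation [8] or logic-based switching [9]. When it is present, two difficulties remain.

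The first is the size of the gain. A classical Nussbaum function is unbounded, which can produce violent inputs. Saturated gains were introduced in [10] for identical directions. The starting point of this paper is the theorem of Qiao, Peng, Wen and Huang [11, Theorem 3.5], stated for saturated gains, constant coefficients and arbitrary directions. Their design needs $N$ and bounds $\varrho_{\min}\le|\varrho_i|\le\varrho_{\max}$, $0<\eta_i\le\bar\eta$. Its hypotheses force
$$a_N>\frac{\pi(N+4)}{3}\,\frac{\bar\eta}{\varrho_{\min}}. \tag{1}$$
The proof in [11] treats nonnegative arguments, and Corollary 3.2 below shows that the statement fails without a restriction of this kind.

The second difficulty is the size of the transient. The lemmas above are qualitative. To our knowledge, it has not been determined how good a bound the inequality can give.

This paper makes three contributions. (i) We give a necessary and sufficient boundedness criterion and use it to replace (1) by the exact threshold $a_i>\bar\eta/\varrho_{\min}$. The gains use neither $N$ nor $\varrho_{\max}$. They allow arbitrary arguments when the coefficients are constant, and time-varying coefficients when the argument is nondecreasing. Multiplying them by an envelope that increases to infinity, however slowly, removes the threshold. (ii) We bound the optimal overshoot from below for all gains of a given amplitude, and construct gains that match the bound up to an absolute factor in the exponent. (iii) For the consensus protocol of [11], with bounded regressors or an added pinning term, we show that the new gains work with every positive amplitude.

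Section 2 sets up the problem, and Section 3 contains the main theorems. Section 4 treats consensus, Section 5 gives examples and a comparison, and Section 6 concludes. The overshoot bounds are proved in the appendices.

## 2 Preliminaries and Problem Formulation

### 2.1 Graph Theory

The agents communicate over a connected undirected graph with weights $w_{ij}=w_{ji}\ge0$. Its Laplacian is defined by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. The identity $x^TLx=\frac12\sum_{i,j}w_{ij}(x_i-x_j)^2$ gives the following standard fact.

**Lemma 2.1.** *$L$ is positive semidefinite, with kernel spanned by $\mathbf 1$. If $K\ne0$ is diagonal and nonnegative, then $L+K$ is positive definite.*

### 2.2 Nussbaum Function

A continuous function $\mathcal N$ is a *Nussbaum function* [1] if $\frac1s\int_0^s\mathcal N$ has upper limit $+\infty$ and lower limit $-\infty$ as $s\to\infty$. No bounded function has this property. What matters for a saturated gain is its behavior in the inequality
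$$0\le V(t)\le c+\sum_{i=1}^N\int_0^t\big[\varrho_i(\tau)\mathcal N_i(\chi_i(\tau))+\eta_i(\tau)\big]\dot\chi_i(\tau)\,d\tau,\qquad t\in[0,t_f). \tag{2}$$
Here $t_f\le\infty$, the $\mathcal N_i$ are continuous, and the $\chi_i$ are continuously differentiable. The coefficients are measurable and satisfy
$$0<\underline\varrho_i\le\sigma_i\varrho_i(t)\le\bar\varrho_i,\qquad|\eta_i(t)|\le\bar\eta_i,$$
with fixed signs $\sigma_i\in\{\pm1\}$. Each channel $i$ has one of two types.

* **Type C:** $\varrho_i$ and $\eta_i$ are constant, and $\chi_i$ is arbitrary.
* **Type M:** $\chi_i$ is nondecreasing, and $\varrho_i,\eta_i$ may vary in time.

A *configuration* fixes the types, signs, bounds and initial values $\chi_i(0)$, together with the constants of the type C channels. A *solution* is a choice of $V$, $\chi$ and coefficients that respects the configuration and satisfies (2). The family $(\mathcal N_i)$ is *confining* for a configuration if, for every $c$, every solution has bounded $\chi$. In that case each integral in (2) is bounded, for either type, and hence so is $V$.

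**Remark 1.** The two types cannot be merged. Let $\chi_i$ oscillate over an interval on which $\mathcal N_i\ne0$, and let $\varrho_i$ take different values on the upward and downward strokes. Each cycle can then add the same positive amount to the right side of (2).

### 2.3 Problem Formulation

As in [3,11], the agents are
$$\dot x_i=\varrho_iu_i+\psi_i(x_i)^T\theta_i,\qquad i=1,\dots,N. \tag{3}$$
The state $x_i$ and input $u_i$ are scalar, and the known regressor $\psi_i$ is locally Lipschitz. The constants $\varrho_i\neq0$ and the constant vectors $\theta_i$ are unknown.

We seek confining gains with the least amplitude, the best bound on $V$ that such gains can give, and a protocol for (3) that achieves $x_i-x_j\to0$.

**Lemma 2.2 (Barbalat).** *A uniformly continuous function that is integrable on $[0,\infty)$ tends to zero.*

## 3 Saturated Nussbaum Functions of Minimal Amplitude

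Give agent $i$ an amplitude $a_i>0$ and a label $\lambda_i\in(0,1)$, with distinct labels for distinct agents. Define
$$\mathcal N_i(s)=a_i\,A(|s|)\,\tanh(s)\,\cos\!\big(\ell(s)^{\lambda_i}\big),\qquad\ell(s)=\ln(e+s^2). \tag{4}$$
The envelope $A$ is continuous, positive and nondecreasing, with limit $A_\infty\in(0,\infty]$. The saturated case is $A\equiv1$, in which $\mathcal N_i$ is real analytic and $|\mathcal N_i|\le a_i$.

**Remark 2.** Slowly oscillating gains are classical for a single channel [12], and the use of different frequencies for different agents comes from [5,11]. In (4), any two frequencies eventually separate by an arbitrarily large factor. The agents therefore need no ordering, and may draw their labels independently and uniformly at random.

We first analyze (2) for arbitrary continuous gains. Fix a configuration, and let $\Omega_i$ be the set of values allowed for $(\varrho_i,\eta_i)$. It is a point for type C and a rectangle for type M. Put $J_i=\mathbb R$ for type C and $J_i=[\chi_i(0),\infty)$ for type M. On $J_i$, define
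$$f_i(s)=\max_{(\varrho,\eta)\in\Omega_i}\big[\varrho\mathcal N_i(s)+\eta\big],\qquad F_i(s)=\int_{\chi_i(0)}^sf_i .$$
Every solution satisfies
$$0\le V(t)\le c+\sum_iF_i(\chi_i(t)). \tag{5}$$
For the maximizing coefficients, the right sides of (2) and (5) coincide.

A *box* is a product of compact intervals $I_i\subset J_i$ with $\chi_i(0)\in I_i$. The *exits* of $I_i$ are both endpoints for type C and the right endpoint for type M. Write $M_i=\max_{I_i}F_i\ge0$.

**Lemma 3.1.** *Let $c>0$.*

*(i) Suppose that a box satisfies*
$$c+F_i(s)+\sum_{j\ne i}M_j<0\quad\text{for every $i$ and every exit $s$ of $I_i$.} \tag{6}$$
*Then every solution stays in the box, and $V\le c+\sum_jM_j$.*

*(ii) If the family is confining, there is a box for which the left side of (6) is zero at all exits. For this box, some solution has $\sup V=c+\sum_jM_j$.*

*Consequently, a family is confining if and only if a box satisfying (6) exists for every $c>0$.*

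*Proof.* (i) At the first time that some $\chi_i$ reaches an exit, (5) and (6) would give $V<0$. Thus $\chi$ stays in the box, and (5) gives the bound.

(ii) Each $F_i$ is unbounded below on every half-line in $J_i$. Otherwise $\chi_i$ could run to infinity alone, with $V=0$ and a sufficiently large constant in (2).

Start with $I_j=\{\chi_j(0)\}$ and $M_j=0$, and visit the channels cyclically. At the start of each visit, every $\chi_j$ is at a maximizer of $F_j$ on $I_j$. During a visit to channel $i$, do the following.

1. Put $d_i=c+\sum_{j\ne i}M_j$.
2. Replace $I_i$ by the closure of the component of $\{s\in J_i:F_i(s)>-d_i\}$ that contains $\chi_i(0)$, and update $M_i$.
3. Move $\chi_i$ smoothly and monotonically, in unit time, to the rightmost maximizer of $F_i$ on $I_i$. Keep the other arguments fixed, and keep $\chi_i$ constant near both ends of the visit.

The new interval is compact, and $F_i=-d_i$ at its exits. It contains the old interval because $d_i$ never decreases. For type M the interval grows only to the right, so $\chi_i$ is nondecreasing.

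Throughout the motion, $V:=c+\sum_jF_j(\chi_j)$ is nonnegative. With the maximizing coefficients we obtain a solution, and $V=c+\sum_jM_j$ after each visit.

By hypothesis this solution is bounded. Hence the $M_j$ and $d_j$ are bounded, and the first paragraph shows that the intervals are bounded too. They increase to a limiting box, which has the required properties by continuity.

For the final assertion, use (i) in one direction and apply (ii) with $c+1$ in the other. ∎

Part (i) develops the first-exit argument of [3,11]. Allowing unequal sides is what makes the converse possible.

**Corollary 3.2.** *Let $N\ge2$, let all channels be of type C, and let $\chi(0)=0$. No family of even gains is confining, whatever the coefficients.*

*Proof.* The $F_i$ are odd. Suppose that a box satisfies (6), and let $s$ be an exit of $I_1$ nearest to $0$. Then $-s\in I_1$, so $M_1\ge-F_1(s)>c+M_2$. Symmetrically, $M_2>c+M_1$, a contradiction. ∎

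**Remark 3.** The proof of Lemma 3.1(ii) uses only smooth paths, so the unbounded solution can be taken with smooth $\chi$ and $V=0$. The gains in [11] are even. Hence [11, Theorem 3.5] does not hold for $N\ge2$ when the arguments may have either sign. This is why (4) is odd.

**Lemma 3.3.** *Let the $\mathcal N_i$ be odd, and let $|\chi_i(0)|\le h_i<r_i$ and $p_i,q_i>0$. Suppose that, for all $(\varrho,\eta)\in\Omega_i$,*
$$|\varrho\mathcal N_i+\eta|\le p_i\ \text{ on }[-h_i,h_i],\qquad\varrho\mathcal N_i+|\eta|\le-q_i\ \text{ on }[h_i,r_i].$$
*Put $P=\sum_jp_j(h_j+|\chi_j(0)|)$. If $c>0$ and $c+P<q_i(r_i-h_i)$ for all $i$, then every solution has $|\chi_i|\le r_i$ and $V\le c+P$.*

*Proof.* Take $I_i=[-r_i,r_i]\cap J_i$. For $|s|\le h_i$ we have $F_i(s)\le P_i:=p_i(h_i+|\chi_i(0)|)$. For $s\in[h_i,r_i]$ we have $F_i'(s)\le-q_i$. For type C, oddness also gives
$$\frac{d}{ds}F_i(-s)=\varrho_i\mathcal N_i(s)-\eta_i\le-q_i .$$
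Thus $M_i\le P_i$, and $F_i\le P_i-q_i(r_i-h_i)$ at the exits. Now apply Lemma 3.1(i). ∎

**Lemma 3.4.** *For every $\sigma\in\{\pm1\}^N$, $\varepsilon\in(0,1)$ and $B>1$, there are arbitrarily large $r$ such that the gains (4) satisfy*
$$\sigma_i\mathcal N_i(s)\le-(1-\varepsilon)a_iA(r)\qquad\text{for all $i$ and all }s\in[r,Br].$$

*Proof.* Number the agents so that $\lambda_1<\dots<\lambda_N$. Given a large $y_0$, let $y_i$ be the least $y\ge y_{i-1}$ with $\cos(y^{\lambda_i})=-\sigma_i$. Then $y_i\le y_{i-1}(1+2\pi y_{i-1}^{-\lambda_i})^{1/\lambda_i}$. By induction, as $y_0\to\infty$,
$$y_i/y_0\to1,\qquad y_i-y_{i-1}=O(y_0^{1-\lambda_i}).$$
Choose $r>0$ with $\ell(r)=y_N$. For $s\in[r,Br]$,
$$0\le\ell(s)-y_i\le2\ln B+\sum_{j>i}(y_j-y_{j-1})=o(y_0^{1-\lambda_i}).$$
The derivative of $y^{\lambda_i}$ is at most $y_0^{\lambda_i-1}$ on $[y_0,\infty)$. Hence $\cos(\ell(s)^{\lambda_i})\to-\sigma_i$ uniformly on $[r,Br]$. On the same interval, $\tanh s\to1$ and $A(s)\ge A(r)$. ∎

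**Theorem 3.5.** *Let $N\ge1$.*

*(i) Consider any configuration with*
$$a_iA_\infty\,\underline\varrho_i>\bar\eta_i,\qquad i=1,\dots,N. \tag{7}$$
*If (2) holds with the gains (4), then $V$, all $\chi_i$ and each integral in (2) are bounded on $[0,t_f)$. For $A\equiv1$ the condition is $a_i\underline\varrho_i>\bar\eta_i$. For unbounded $A$ it always holds.*

*(ii) Suppose that $a_i\underline\varrho_i\le\bar\eta_i$ for some $i$. For any continuous gains with $|\mathcal N_i|\le a_i$, there are constant coefficients within the given bounds for which (2) has a solution with nondecreasing, unbounded $\chi_i$.*

*Proof.* (i) We may increase $c$, so assume $c>0$. By (7), there are $\varepsilon\in(0,1)$ and $r_0$ with
$$q:=\min_i\Big[(1-\varepsilon)a_i\underline\varrho_i-\frac{\bar\eta_i}{A(r_0)}\Big]>0.$$
Put $p=\max_i[a_i\bar\varrho_i+\bar\eta_i/A(r_0)]$ and $B=2+2Np/q$. Take $r$ from Lemma 3.4 so large that $r\ge r_0$, $r\ge\max_i|\chi_i(0)|$ and $qA(r)r>c$.

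The two gain estimates in Lemma 3.3 hold with
$$h_i=r,\qquad r_i=Br,\qquad p_i=pA(r),\qquad q_i=qA(r).$$
Moreover,
$$c+P<qA(r)r+2NpA(r)r=qA(r)(B-1)r=q_i(r_i-h_i).$$
Thus $|\chi_i|\le Br$, and the family is confining.

(ii) Take $\varrho_i=\sigma_i\underline\varrho_i$, $\eta_i=\bar\eta_i$ and $\chi_i(t)=\chi_i(0)+t$, and keep the other arguments constant. All integrands in (2) are nonnegative, so $V=0$ and $c=0$ give a solution. ∎

**Remark 4.** Distinct labels are necessary. If $\lambda_1=\lambda_2$, take $\varrho_1=1/a_1$, $\varrho_2=-1/a_2$, $\eta_1=\eta_2=0$ and $\chi_1=\chi_2=t$. The two integrals then cancel.

We next ask how small the bound on $V$ can be. Fix $N\ge2$, an amplitude $a$, and common bounds $\varrho_{\min},\varrho_{\max},\bar\eta$ with $a\varrho_{\min}>\bar\eta$. Put
$$p=a\varrho_{\max}+\bar\eta,\qquad q=a\varrho_{\min}-\bar\eta,\qquad R=\frac pq,\qquad Q=\frac{a\varrho_{\min}+\bar\eta}{q},$$
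so that $1\le Q\le R$.

For a given family, let $W(c)$ be the supremum of $V$ over all solutions in all configurations with these bounds and $\chi(0)=0$. Set $W\equiv\infty$ if the family is not confining for one of these configurations. Define $W_C$ in the same way using only type C channels, which is the setting of [11]. The *optimal overshoots* are
$$\Gamma=\inf\ \limsup_{c\to\infty}\frac{W(c)}c,\qquad\Gamma_C=\inf\ \limsup_{c\to\infty}\frac{W_C(c)}c,$$
where each infimum is over all continuous families with $|\mathcal N_i|\le a$.

**Theorem 3.6.** *Under these assumptions,*
$$\max\big\{R^{\,2^N-1},(1+R)^{2^{N-2}}\big\}\le\Gamma\le(R+3)^{2^N+1}, \tag{8}$$
$$\max\big\{Q^{\,2^N-1},(1+Q)^{2^{N-2}}\big\}\le\Gamma_C\le\min\big\{(R+3)^{2^N+1},\ 2(4NQ+4)^{(N+1)2^N}\big\}. \tag{9}$$
*The lower bounds hold for $W(c)/c$ and $W_C(c)/c$, respectively, at every $c>0$. The upper bounds are achieved by smooth odd gains.*

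*Proof.* The lower bounds are proved in Appendix A and the upper bounds in Appendix B. ∎

**Remark 5.** Since $R+3\le(1+R)^2$, (8) gives
$$\tfrac14\,2^N\ln(1+R)\le\ln\Gamma\le\tfrac52\,2^N\ln(1+R).$$
For fixed amplitude and coefficient bounds, $\ln\Gamma_C$ is also of order $2^N$. Doubly exponential overshoot is therefore unavoidable in (2), even for gains tuned to $c$. The two settings differ as $\varrho_{\max}\to\infty$: then $\Gamma\to\infty$, while $\Gamma_C$ stays bounded. Unlike (4), the gains in Appendix B use $N$ and either $R$ or $Q$.

## 4 Control Design for Multi-Agent Systems with Gains of Arbitrary Amplitude

Use (4) with $A\equiv1$, and set
$$e_i=\sum_jw_{ij}(x_i-x_j)+k_i(x_i-x^*),\qquad v_i=e_i+\psi_i^T\hat\theta_i, \tag{10}$$
$$u_i=-\mathcal N_i(\chi_i)v_i,\qquad\dot{\hat\theta}_i=\zeta_i\psi_ie_i,\qquad\dot\chi_i=\gamma_ie_iv_i. \tag{11}$$
Here $\zeta_i,\gamma_i>0$ and $k_i\ge0$. Only the pinned agents, those with $k_i>0$, need the constant $x^*$. For example, a single agent may pin itself to its initial state. When all $k_i=0$, this is the protocol of [11] with new gains. The rate $\dot\chi_i$ has no fixed sign, so type C channels are needed.

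**Theorem 4.1.** *Consider (3), (10) and (11) on a connected undirected graph, with distinct labels, arbitrary amplitudes $a_i>0$ and arbitrary initial conditions.*

*(i) If all $k_i=0$ and the $\psi_i$ are bounded, the solution exists for all $t\ge0$. The signals $x_i-x_j$, $\hat\theta_i$, $\chi_i$ and $u_i$ are bounded, and $x_i-x_j\to0$.*

*(ii) If some $k_i>0$, then for any locally Lipschitz regressors the solution exists for all $t\ge0$, all signals are bounded, and $x_i\to x^*$.*

*Proof.* Let $K=\operatorname{diag}(k_i)$ and $z=x-x^*\mathbf 1$, so that $e=(L+K)z$. Choose $0<\delta<\min_ia_i|\varrho_i|$. This number is used only in the analysis. On the maximal interval of existence, define
$$V=\frac12z^T(L+K)z+\sum_i\frac{\delta}{2\zeta_i}\Big|\hat\theta_i-\frac{\theta_i}\delta\Big|^2+\delta\int_0^t|e|^2d\tau .$$
Then
$$\dot V=\sum_i\Big[e_i\big(-\varrho_i\mathcal N_iv_i+\psi_i^T\theta_i\big)+e_i\psi_i^T(\delta\hat\theta_i-\theta_i)+\delta e_i^2\Big]
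=\sum_i\frac{-\varrho_i\mathcal N_i(\chi_i)+\delta}{\gamma_i}\,\dot\chi_i .$$
Integration gives (2) with $c=V(0)$ and constant coefficients $-\varrho_i/\gamma_i$ and $\delta/\gamma_i$. The choice of $\delta$ ensures (7). By Theorem 3.5, $V$ and $\chi$ are bounded, and hence so are $e$, $\hat\theta$, $\int_0^t|e|^2$ and the differences $x_i-x_j$.

In case (ii), Lemma 2.1 shows that $x$ is bounded. In both cases, therefore, the $\psi_i(x_i)$ are bounded, and so are $u$ and $\dot x$. The solution is thus global, and $|e|^2$ is uniformly continuous. Lemma 2.2 gives $e\to0$, and Lemma 2.1 gives the stated limits. ∎

**Remark 6.** The amplitude threshold disappears because $\hat\theta_i$ is compared with $\theta_i/\delta$, where $\delta$ may be arbitrarily small. The protocol needs no bound on $N$, $\varrho_i$ or $\theta_i$. The number $a_i$ bounds the multiplier $\mathcal N_i$; it is not a prescribed bound on the input $u_i$.

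## 5 Examples and Comparison

The following two examples are solved exactly.

*Common drift.* Let all $k_i=0$, $\psi_i\equiv1$, $\theta_i=1$, $x(0)=0$ and $\hat\theta(0)=0$. For any gains, $x_i(t)=t$ solves the closed loop with $e=0$ and $u=0$. Thus Theorem 4.1(i) cannot include boundedness of the states themselves, which is asserted in [11, Theorem 4.1]. Part (ii) restores it.

*Overshoot in a feedback loop.* Consider a scalar plant with $N$ actuators and known activity signals $b_i(t)\ge0$:
$$\dot x=\sum_ib_i(t)(\eta_ix+\varrho_iu_i),\qquad u_i=\mathcal N_i(\chi_i)x,\qquad\dot\chi_i=b_i(t)x^2.$$
For confining gains, the solutions $(V,\chi)$ used in Appendix A have nondecreasing $\chi$, and $V$ equals the right side of (2). Choose $b_i=\dot\chi_i/(2V+2c)$. Then $x=\sqrt{2V+2c}$ solves this closed loop, with $x(0)^2=4c$. Hence, for some signs and activity signals, $\sup x^2/x(0)^2$ is at least half the lower bound in (8), or in (9) for constant coefficients.

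The lower bounds thus occur in actual closed loops. They are not claimed for the particular plant (3), where further structure may give smaller transients.

Table 1 compares the results under common coefficient bounds.

**Table 1.** Saturated gains in inequality (2).

| | Theorem 3.5 of [11] | Theorem 3.5 here, $A\equiv1$ |
|---|---|---|
| Amplitude | $a_N>\frac{\pi(N+4)}3\bar\eta/\varrho_{\min}$ required | $a_i>\bar\eta/\varrho_{\min}$, sharp |
| Other design data | $N$, $\varrho_{\max}/\varrho_{\min}$, agent ordering | Distinct labels |
| Arguments for constant coefficients | Proof treats $\chi_i\ge0$ | Arbitrary |
| Time-varying coefficients | Not covered | Covered for nondecreasing $\chi_i$ |

## 6 Conclusion

For channels with constant coefficients or nondecreasing arguments, boundedness in the multiple-gain inequality is equivalent to the existence of trapping boxes. This criterion yields the exact amplitude threshold, which does not depend on the number of agents. It also shows that the optimal worst-case overshoot for bounded gains is doubly exponential in that number. For consensus with bounded regressors or pinning, every positive amplitude suffices.

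One quantitative question remains open. For constant coefficients and unrestricted $\varrho_{\max}$, the logarithms of the bounds in (9) differ by a factor $O(N\ln N)$.

## References

[1] R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, *Systems & Control Letters* 3 (1983) 243–246.

[2] X. Ye, J. Jiang, Adaptive nonlinear design without a priori knowledge of control directions, *IEEE Trans. Automat. Control* 43 (1998) 1617–1621.

[3] W. Chen, X. Li, W. Ren, C. Wen, Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function, *IEEE Trans. Automat. Control* 59 (2014) 1887–1892.

[4] C. Chen, C. Wen, Z. Liu, K. Xie, Y. Zhang, C. L. P. Chen, Adaptive consensus of nonlinear multi-agent systems with non-identical partially unknown control directions and bounded modelling errors, *IEEE Trans. Automat. Control* 62 (2017) 4654–4659.

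[5] J. Huang, Y. Song, W. Wang, C. Wen, G. Li, Fully distributed adaptive consensus control of a class of high-order nonlinear systems with a directed topology and unknown control directions, *IEEE Trans. Cybernetics* 48 (2018).

[6] Z. Chen, Nussbaum functions in adaptive control with time-varying unknown control coefficients, *Automatica* 102 (2019).

[7] Z. Liu, J. Huang, C. Wen, X. Su, Distributed control of nonlinear systems with unknown time-varying control coefficients: a novel Nussbaum function approach, *IEEE Trans. Automat. Control* 68 (2023) 4191–4203.

[8] H. E. Psillakis, PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems, arXiv:1803.09362.

[9] C. Huang, C. Yu, Tuning function design for nonlinear adaptive control systems with multiple unknown control directions, *Automatica* 89 (2018) 259–265.

[10] C. Chen, Z. Liu, Y. Zhang, C. L. P. Chen, S. Xie, Saturated Nussbaum function based approach for robotic systems with unknown actuator dynamics, *IEEE Trans. Cybernetics* 46 (2016).

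[11] D. Qiao, Z. Peng, G. Wen, T. Huang, Novel Nussbaum-type function based safe adaptive distributed consensus control with arbitrary unknown control directions, arXiv:2201.09453.

[12] A. Ilchmann, *Non-Identifier-Based High-Gain Adaptive Control*, Springer, 1993.

[13] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, *Systems & Control Letters* 6 (1985).

[14] R. Baeza-Yates, J. Culberson, G. Rawlins, Searching in the plane, *Information and Computation* 106 (1993).

[15] J. L. Massey, P. Mathys, The collision channel without feedback, *IEEE Trans. Inform. Theory* 31 (1985).

## Appendix A. Proof of the Lower Bounds in Theorem 3.6

The idea is that a descent of $F_i$ for one sign forces a rise for the opposite sign, and that these rises accumulate over the $2^N$ sign patterns.

Fix $c>0$ and a family with $W(c)<\infty$, and let all channels be of type M. Write $f_i^\pm$ and $F_i^\pm$ for the functions of Section 3 when $\sigma_i=\pm1$.

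**Step 1: the two signs of one channel.** We omit the index $i$. At a point where $|\mathcal N|=n\in[0,a]$, the values $f^+$ and $f^-$ are, in some order,
$$g=\bar\eta+\varrho_{\max}n,\qquad h=\bar\eta-\varrho_{\min}n.$$
The expression $g+Rh$ is affine in $n$. It is nonnegative at $n=0$ and equals $p-Rq=0$ at $n=a$. Also $h+Rg\ge h+g\ge0$. Therefore
$$F^++RF^-\ \text{ and }\ F^-+RF^+\ \text{ are nondecreasing and nonnegative on }[0,\infty). \tag{A.1}$$

For $S>0$, let $\tau^\pm(S)$ be the first $s\ge0$ with $\max_{[0,s]}F^\pm-F^\pm(s)=S$. It exists because $F^\pm$ is unbounded below. Put $m^\pm(S)=\max_{[0,\tau^\pm(S)]}F^\pm$. These functions are nonnegative and nondecreasing. We claim that
$$m^{\mp}(S)\ge R\,\big(S-m^{\pm}(S)\big). \tag{A.2}$$
By symmetry it suffices to bound $m^-$.

*Case 1: $\tau^+\le\tau^-$.* By (A.1),
$$m^-\ge F^-(\tau^+)\ge-RF^+(\tau^+)=R(S-m^+).$$

*Case 2: $\tau^-<\tau^+$.* Choose $u\le\tau^-$ with $F^-(u)=m^-$, so that $F^-(u)-F^-(\tau^-)=S$. Using (A.1) twice,
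$$m^+\ge F^+(\tau^-)\ge F^+(u)+RS\ge RS-\frac{m^-}R\ge S-\frac{m^-}R.$$
This proves (A.2).

**Step 2: a level for each pattern.** For each $\sigma\in\{\pm1\}^N$, Lemma 3.1(ii) gives a box $\prod_i[0,r_i]$ and a level $S=c+\sum_jM_j\le W(c)$, with $M_i-F_i^{\sigma_i}(r_i)=S$. Hence $\tau_i^{\sigma_i}(S)\le r_i$, and
$$c+\sum_im_i^{\sigma_i}(S)\le S. \tag{A.3}$$
Put $T=2^N-1$. List the patterns as $\sigma^0,\dots,\sigma^T$ so that their levels satisfy $S_0\le\dots\le S_T$. Define
$$\nu_{i,k}=\min\{m_i^+(S_k),m_i^-(S_k)\},\qquad\mu_k=c+\sum_i\nu_{i,k},\qquad y_{i,k}=c+\sum_{j\ne i}\nu_{j,k}.$$
All three are nondecreasing in $k$, and $\mu_T\le W(c)$. By (A.2) and (A.3),
$$m_i^{-\sigma_i^k}(S_k)\ge Ry_{i,k}.$$
Suppose that $k<l$ and $\sigma_i^k\ne\sigma_i^l$. Applying this inequality at $k$ and at $l$ shows that both $m_i^+(S_l)$ and $m_i^-(S_l)$ are at least $Ry_{i,k}$. Thus
$$\nu_{i,l}\ge Ry_{i,k}\qquad\text{whenever }k<l\text{ and }\sigma_i^k\ne\sigma_i^l. \tag{A.4}$$

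**Step 3: the bound with base $1+R$.** Since $\sigma^0\ne\sigma^1$, (A.4) gives $\mu_1\ge(1+R)c$.

Five distinct patterns $\sigma^k,\dots,\sigma^{k+4}$ are nonconstant in at least three coordinates. Let $H$ consist of three such coordinates. By (A.4) and monotonicity,
$$\mu_{k+4}\ge\sum_{i\in H}\nu_{i,k+4}\ge R\sum_{i\in H}(\mu_k-\nu_{i,k})\ge2R\mu_k\ge(1+R)\mu_k.$$
Starting from $k=1$, this can be applied $2^{N-2}-1$ times. Hence $W(c)\ge(1+R)^{2^{N-2}}c$.

**Step 4: the bound with base $R$.** For $0\le k<T$, let $D_k$ be the set of coordinates in which $\sigma^k$ and $\sigma^{k+1}$ differ. We show that one can choose $i_k\in D_k$ with consecutive choices distinct.

Let $E_k$ be the set of possible last entries of valid sequences $i_0,\dots,i_k$. Then $E_0=D_0$. If $|E_{k-1}|\ge2$, then $E_k=D_k$. If $|E_{k-1}|=1$, then $E_k=D_k\setminus E_{k-1}$.

We claim that $E_k$ is exactly the set on which $\sigma^{k+1}$ differs from some $\sigma^j$ with $j\le k$. In particular, it is nonempty. This is clear when $E_k=D_k$. Otherwise $E_{k-1}=\{i\}\subset D_k$, and by induction $\sigma^k$ differs from an earlier $\sigma^j$ only in coordinate $i$. Then $\sigma^{k+1}$ differs from $\sigma^j$ exactly on $D_k\setminus\{i\}=E_k$. This proves the claim, so the choice exists.

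Since $i_{k+1}\ne i_k$, (A.4) gives
$$y_{i_{k+1},k+1}\ge\nu_{i_k,k+1}\ge Ry_{i_k,k}.$$
Starting from $y_{i_0,0}\ge c$, we obtain $W(c)\ge\nu_{i_{T-1},T}\ge R^Tc$. This completes the lower bound in (8).

**Step 5: constant coefficients.** Suppose that $W_C(c)<\infty$, and repeat the argument with $\varrho_{\max}$ replaced by $\varrho_{\min}$. Then $R$ becomes $Q$, and the maximizing coefficients are the constants $\sigma_i\varrho_{\min}$ and $\bar\eta$. Every type M solution also satisfies (2) with these constants. The family is therefore confining for these type M configurations, and the levels in Step 2 are at most $W_C(c)$. This gives the lower bound in (9). ∎

## Appendix B. Proof of the Upper Bounds in Theorem 3.6

Both constructions try candidate signs on intervals of growing length, an idea familiar from universal adaptive stabilization [13] and from search on rays [14]. The second also uses the insensitivity of binary-counter sequences to relative shifts, as in the protocol sequences of [15].

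**Case 1: channels of both types.** Let $g^0,g^1,\dots\in\{\pm1\}^N$ repeat a cyclic Gray code. Consecutive words differ in exactly one coordinate, and any $2^N$ consecutive words contain every pattern.

Put $\beta=R+3$. Choose smooth odd gains with $|\mathcal N_i|\le a$ such that
$$\mathcal N_i=ag_i^k\quad\text{on }[\beta^k+1,\beta^{k+1}],\qquad k\ge0.$$
If $k\ge1$ and $g_i^k=g_i^{k-1}$, require the same value on $[\beta^k,\beta^k+1]$.

Given $\sigma$ and $c>0$, put $c'=c+(2N+1)p$. Since $(R+2)c'\ge q$, there is $k\ge0$ with $g^k=-\sigma$ for which $r=\beta^{k+1}$ satisfies
$$(R+2)c'<qr\le\beta^{2^N}(R+2)c'.$$
Let $l_i$ be the largest $l\in\{1,\dots,k\}$ with $g_i^l\ne g_i^{l-1}$, or $0$ if there is none. Put $h_i=\beta^{l_i}+1$. Then $\mathcal N_i=-a\sigma_i$ on $[h_i,r]$. The nonzero $l_i$ are distinct, so
$$h_i\le\frac r{R+3}+1,\qquad\sum_jh_j\le\frac r{R+2}+2N.$$
Apply Lemma 3.3 with $r_i=r$, $p_i=p$ and $q_i=q$. Its last hypothesis holds because
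$$q(r-h_i)-P\ge qr\Big(1-\frac1{R+3}-\frac R{R+2}\Big)-(2N+1)p\ge\frac{qr}{R+2}-(2N+1)p>c.$$
The family is confining and $V\le c+P<qr$. Therefore
$$W_C(c)\le W(c)\le(R+3)^{2^N+1}\big(c+(2N+1)p\big). \tag{B.1}$$

**Case 2: constant coefficients.** Put $B=2NQ+2$ and $\beta=(2B)^{N+1}$. Choose smooth odd gains with $|\mathcal N_i|\le a$ such that
$$\mathcal N_i=a(-1)^{\lfloor k/2^{i-1}\rfloor}\quad\text{on }[2\beta^k,\beta^{k+1}],\qquad k\ge0.$$
These gains do not depend on $\varrho_{\max}$.

Given the constants $\varrho_i$, put $p_i=a|\varrho_i|+\bar\eta$ and $q_i=a|\varrho_i|-\bar\eta$, so that $p_i\le Qq_i$. We use a box whose sides are adapted to these numbers:
$$r_i=S/q_i,\qquad h_i=r_i/B,$$
with $S$ to be chosen.

Let $S_*=2c+a\varrho_{\max}$. There is $S\in[S_*,\beta S_*)$ such that every $\log_\beta(S/q_i)$ has fractional part at least $1/(N+1)$. Indeed, $\log_\beta S$ ranges over a unit interval, and each of the $N$ channels excludes a set of measure $1/(N+1)$. Let $l_i$ be the corresponding integer parts, which are nonnegative because $S\ge q_i$. Since $\beta^{1/(N+1)}=2B$,
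$$[h_i,r_i]\subset[2\beta^{l_i},\beta^{l_i+1}].$$

Replacing $S$ by $\beta^nS$ preserves the fractional parts and adds $n$ to every $l_i$. Increasing $n$ by $2^{i-1}$ reverses the sign of gain $i$ on its interval and preserves the signs of gains $1,\dots,i-1$. Choosing the binary digits of $n$ in order, we find $0\le n<2^N$ for which $\mathcal N_i=-a\sigma_i$ on $[h_i,r_i]$ for all $i$.

The resulting $S$ lies in $[S_*,\beta^{2^N}S_*)$. Since $(NQ+1)/B=1/2$,
$$c+P<\frac S2+\frac{NQS}B=S-\frac SB=q_i(r_i-h_i).$$
By Lemma 3.3, the family is confining and $V<S$. Thus
$$W_C(c)\le(4NQ+4)^{(N+1)2^N}\,(2c+a\varrho_{\max}). \tag{B.2}$$
Dividing (B.1) and (B.2) by $c$ and letting $c\to\infty$ gives the upper bounds in (8) and (9). ∎
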